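# A Short Proof of the Recovery Guarantees for Ternary Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a signal with $s$ nonzero entries, each equal to $1$ or $-1$, measured by a matrix with unit columns and mutual coherence $\mu$, with noise of norm at most $\epsilon$. Liu and Li proved that if $(2s-1)\mu+2\epsilon<1$ and $M$ divides $s$, then ternary generalized orthogonal matching pursuit (TGOMP), selecting $M$ indices at a time, recovers the signal in $s/M$ iterations. First, we derive this theorem from one inequality: the correlations with the residual, divided by $1+\mu$, round to the unrecovered part of the signal. This inequality settles the indices, the signs, the stopping test and the final least squares step. Second, we obtain the same conclusion under the restricted isometry condition $\sqrt{s+M}\,\delta_{s+1}+2\epsilon<1$, which equals the condition of Liu and Li for $M=1$ and is weaker for $M\ge2$. Third, we prove their piecewise theorem with its original constants. When the components need different numbers of iterations, finished components must be skipped; an example shows that the piecewise theorem is false otherwise.

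**AMS subject classifications:** 94A12

**Key words:** Ternary sparse signal, matching pursuit, rounding, mutual coherence, restricted isometry property.

## 1. Introduction

Sparse recovery asks for a vector $x\in\mathbb R^n$ with $s$ nonzero entries, given

$$b=Ax+v,\qquad \|v\|_2\le\epsilon, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has unit columns $a_1,\dots,a_n$. Guarantees are usually stated in terms of one of two quantities. The mutual coherence [6] is

$$\mu=\max_{j\ne l}|a_j^{\mathrm T}a_l|.$$

The constant $\delta_t$ of the restricted isometry property (RIP) [4] is the least $\delta\ge 0$ such that

$$(1-\delta)\|w\|_2^2\le\|Aw\|_2^2\le(1+\delta)\|w\|_2^2$$

for all $w$ with at most $t$ nonzero entries.

When the possible values of the entries are known, a greedy algorithm can assign them directly. For binary signals this was done in [11, 17]. For ternary signals $x\in\{0,\pm1\}^n$, Liu and Li [12] introduced ternary matching pursuit (TMP), its multiple-selection version TGOMP, and a piecewise version PTGOMP. Their main result [12, Theorem 3.4] states that TGOMP selects only correct indices and signs when $\mu<1/(2s-1)$ and $\epsilon<(1-(2s-1)\mu)/2$.

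The usual proof of such a result bounds the correlations from below on the support and from above off the support, and then compares the bounds. Coherence guarantees of this type are classical for orthogonal matching pursuit (OMP) [2, 15]. The closest short arguments we know are the analysis of thresholding in [1, Theorem 4], which corresponds to finding the support when $M=s$, and the proof of Wang and Shim [16] for noiseless OMP. The proof in [12] uses these two estimates and two more for the positive and negative entries. For TMP, it also uses an eigenvalue bound to check the stopping test.

In this paper, one inequality replaces all five estimates. The hypothesis of Liu and Li can be written as

$$s\mu+\epsilon<\frac{1+\mu}{2},$$

and its left-hand side bounds every entry of $A^{\mathrm T}b-(1+\mu)x$. Thus $A^{\mathrm T}b/(1+\mu)$ rounds to $x$, and the same reasoning applies to each later residual. The proof needs no auxiliary lemma, no eigenvalue bound and no separate estimates for the values $0$, $1$ and $-1$. It also verifies the stopping test and the least squares step of TGOMP, which the proof in [12] does not discuss. We then give short proofs of the RIP and piecewise guarantees of [12], the latter with a necessary convention for finished components.

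The ingredients have precedents. The scaling by $1+\mu$ is known from coherence bounds for $\ell_1$ minimization and for null spaces; see Juditsky and Nemirovski [8, Section 4.3] and Studer [14, Lemma 6]. Entrywise bounds of a similar kind drive a different matching pursuit algorithm in [9]. Davenport and Wakin [5, Lemma 3.3] view the correlations as an approximation of the unrecovered signal, under the RIP. The induction that treats each residual as a new measurement is that of [16], and rounding is used for lattice-valued signals in [7]. Our contribution is the observation that, with this scaling, the rounding condition is exactly the hypothesis of [12] and controls every step of the algorithm.

Section 2 fixes the notation. Section 3 contains the algorithms, theorems and proofs, and Section 4 concludes.

## 2. Notations and preliminaries

Throughout, (1.1) holds, the columns of $A$ have unit norm, and $x\in\{0,\pm1\}^n$ has support $S\subseteq\Omega=\{1,\dots,n\}$ with $|S|=s\ge1$. The coordinate vectors are $e_1,\dots,e_n$, and $A_T$ is the sub-matrix with columns indexed by $T$.

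**Definition 2.1** (cf. [10]). Given a partition $\Omega=\Omega_1\cup\dots\cup\Omega_N$ into *components*, let $s_i=|S\cap\Omega_i|$ and let $\mu_i$ be the mutual coherence of $A_{\Omega_i}$. We set $\mu_i=0$ if $|\Omega_i|=1$.

The following standard fact is used only in Subsection 3.1.2.

**Lemma 2.1** (cf. [5, Lemma 3.1]). *If $u$ and $w$ are supported in a set $T$ with $|T|\le t$, then*

$$|\langle Au,Aw\rangle-\langle u,w\rangle|\le\delta_t\|u\|_2\|w\|_2.$$

*Proof.* By the definition of $\delta_t$, the symmetric matrix $A_T^{\mathrm T}A_T-I$ has all its eigenvalues in $[-\delta_t,\delta_t]$. Its spectral norm is therefore at most $\delta_t$. □

## 3. Theoretical analysis of the ternary recovery algorithms

### 3.1. The TMP and TGOMP algorithms

We recall the algorithm from [12]. Ties may be broken arbitrarily.

**Algorithm 3.1** (TGOMP)

**Input:** $b$, $A$, $s$, $\epsilon$ and a positive divisor $M$ of $s$.

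**Initialization:** $\Lambda=\emptyset$, $\hat x=0$, $r=b$.

While $\|r\|_2>\epsilon$ and fewer than $s$ iterations have been made:

1. Select the $M$ indices $j\notin\Lambda$ with the largest $|a_j^{\mathrm T}r|$.
2. Add each selected $j$ to $\Lambda$ and set $\hat x_j=\operatorname{sign}(a_j^{\mathrm T}r)$.
3. Set $r=b-A\hat x$.

**Output:** Let $z$ minimize $\|b-Az\|_2$ among vectors supported in $\Lambda$. Return the signs of its $s$ entries of largest magnitude, with zeros elsewhere.

The TMP algorithm is the case $M=1$, with $\hat x$ as the output. We call an iteration *correct* if every index $j$ it selects lies in $S$ and receives the value $\hat x_j=x_j$.

#### 3.1.1. Sufficient condition based on the mutual coherence

The following theorem contains [12, Theorem 3.4] and, for $M=1$, [12, Theorem 3.1].

**Theorem 3.1.** *Let $M$ divide $s$, and suppose that*

$$\mu<\frac1{2s-1},\qquad \epsilon<\frac{1-(2s-1)\mu}{2}. \tag{3.1}$$

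*Then every iteration of the TGOMP algorithm is correct. The algorithm stops after exactly $s/M$ iterations with $\hat x=x$, and its output is $x$. In particular, one iteration suffices when $M=s$.*

*Proof.* Put $d=1+\mu$, so that (3.1) reads $s\mu+\epsilon<d/2$. Every entry of $A^{\mathrm T}A-dI$, including the diagonal ones, has magnitude at most $\mu$. Let $y$ be any vector supported in $S$, and put $h=x-y$. Since $b-Ay=Ah+v$, for every $j\in\Omega$ we have

$$\big|a_j^{\mathrm T}(b-Ay)-d\,h_j\big|\le s\mu\|h\|_\infty+\epsilon<\frac d2\max\{1,\|h\|_\infty\}. \tag{3.2}$$

Suppose that all iterations so far were correct, and take $y=\hat x$. Then $h$ is $x$ with the entries in $\Lambda$ erased, and (3.2) says that *$h_j$ is the integer nearest to $a_j^{\mathrm T}r/d$*. So the correlations of magnitude greater than $d/2$ are exactly those indexed by $S\setminus\Lambda$, and they have the signs of $x$. If $\Lambda\ne S$, there are at least $M$ of them, since $M$ divides $|S\setminus\Lambda|$. Hence $\|r\|_2>d/2>\epsilon$, and the next iteration takes place and is correct. After $s/M$ iterations we have $\Lambda=S$, $\hat x=x$ and $r=v$, and the loop stops.

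Finally, take $y=z$. The normal equations give $a_j^{\mathrm T}(b-Az)=0$ for $j\in S$, so (3.2) yields $\|h\|_\infty<\frac12\max\{1,\|h\|_\infty\}$. Thus $\|x-z\|_\infty<1/2$, and the output is $x$. □

Taking $y=0$ in (3.2) gives the signal in closed form.

**Corollary 3.1.** *Under (3.1), rounding each entry of $A^{\mathrm T}b/(1+\mu)$ to the nearest integer gives $x$. In the noiseless case, this holds whenever $\mu<1/(2s-1)$.*

**Remark 3.1.** The bound on $\mu$ is known to be sharp; see [3] and [12, Theorem 3.2]. The $2s$ unit vertices of a regular simplex centered at the origin have coherence $1/(2s-1)$ and sum to zero. The sum of $s$ of them therefore equals minus the sum of the others, so two $s$-sparse ternary signals have the same measurements.

#### 3.1.2. Sufficient condition based on RIP

For the RIP, we compare a wrong index with an average of the correct indices that it displaces.

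**Theorem 3.2.** *Let $M$ divide $s$, and suppose that*

$$\sqrt{s+M}\,\delta_{s+1}+2\epsilon<1. \tag{3.3}$$

*Then all conclusions of Theorem 3.1 hold.*

*Proof.* Write $\delta=\delta_{s+1}$. Let $y$ be supported in $S$, and put $h=x-y$. If $u$ has at most one nonzero entry outside $S$, then Lemma 2.1 and $\|Au\|_2\le\|u\|_1$ give

$$\big|\langle Au,b-Ay\rangle-\langle u,h\rangle\big|\le\delta\|u\|_2\|h\|_2+\epsilon\|u\|_1. \tag{3.4}$$

For $u=e_j$, this implies

$$\big|a_j^{\mathrm T}(b-Ay)-h_j\big|\le\sqrt s\,\delta\|h\|_\infty+\epsilon<(1-\epsilon)\max\{1,\|h\|_\infty\}. \tag{3.5}$$

Suppose that all iterations so far were correct and that $t=|S\setminus\Lambda|>0$. Then $t\ge M$. Take $y=\hat x$. By (3.5), $x_ja_j^{\mathrm T}r>\epsilon$ for all $j\in S\setminus\Lambda$. So the next iteration takes place, and any index it selects in $S$ receives the right sign.

Assume that it selects some $l\notin S$. Then it leaves unselected a set $J\subseteq S\setminus\Lambda$ of $q=t-M+1$ indices. Choose $\sigma=\pm1$ with $\sigma a_l^{\mathrm T}r=|a_l^{\mathrm T}r|$, and put

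$$u=\frac1q\sum_{j\in J}x_je_j-\sigma e_l.$$

The selection rule gives $\langle Au,r\rangle\le0$. Moreover, since $t=q+M-1\le qM$,

$$\langle u,h\rangle=1,\qquad \|u\|_1=2,\qquad \|u\|_2^2\|h\|_2^2=t+\frac tq\le s+M.$$

Now (3.4) gives $1\le\sqrt{s+M}\,\delta+2\epsilon$, contrary to (3.3). Hence every iteration is correct, and the loop stops after $s/M$ iterations with $\Lambda=S$, $\hat x=x$ and $r=v$.

Finally, (3.5) with $y=z$ and the normal equations give $\|x-z\|_\infty<\max\{1,\|x-z\|_\infty\}$. Thus $\|x-z\|_\infty<1$, and the output is $x$. □

**Remark 3.2.** For $M=1$, Theorem 3.2 gives [12, Theorem 3.3]. For general $M$, the noise condition of [12, Theorem 3.5] is

$$\Big(\sqrt{s+1}+(M-1)\sqrt{2(s-1)}\Big)\delta_{s+1}+2\epsilon<1,$$

and its conclusion is recovery of $S$ in at most $s$ iterations. When $2\le M\le s$, the coefficient of $\delta_{s+1}$ exceeds $\sqrt{s+1}+\sqrt{M-1}\ge\sqrt{s+M}$. So Theorem 3.2 has a weaker hypothesis and a stronger conclusion. In particular, no wrong index is ever selected, and the estimates for such indices in [12, Appendix B] are not needed.

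**Remark 3.3.** For OMP, the constant $\sqrt{s+1}$ is due to Mo [13], who also compares a weighted average of correct correlations with one wrong correlation. His proof rests on a quadratic identity with a tuned parameter, and [12] relies on a related lemma from [18]. Here, applying Lemma 2.1 to the single vector $u$ takes the place of both.

### 3.2. The PTGOMP algorithm

Fix a partition as in Definition 2.1, with all $s_i\ge1$, and let $M_i$ be a positive divisor of $s_i$.

**Algorithm 3.2** (PTGOMP)

Run Algorithm 3.1 with the following changes.

1. Allow at most $\max_i s_i$ iterations.
2. In step 1, select in each component the $M_i$ indices $j\in\Omega_i\setminus\Lambda$ with the largest $|a_j^{\mathrm T}r|$. Skip a component if it is *finished*, that is, if $|\Lambda\cap\Omega_i|=s_i$.
3. In the output, keep the $s_i$ entries of $z$ of largest magnitude in each component.

The instruction to skip finished components is not printed in [12, Algorithm 3.3]. It matters below only when the ratios $s_i/M_i$ differ, and Example 3.1 shows that it cannot then be omitted.

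**Theorem 3.3.** *Suppose that*

$$2(s-s_i)\mu+(2s_i-1)\mu_i+2\epsilon<1,\qquad i=1,\dots,N. \tag{3.6}$$

*Then every iteration of Algorithm 3.2 is correct. The algorithm stops after exactly $\max_i s_i/M_i$ iterations, and its output is $x$. If all ratios $s_i/M_i$ are equal, no component is ever skipped. In particular, one iteration suffices when $M_i=s_i$ for all $i$.*

*Proof.* Put $d_i=1+\mu_i$, so that (3.6) reads $s_i\mu_i+(s-s_i)\mu+\epsilon<d_i/2$. For $j\in\Omega_i$, the entries in row $j$ of $A^{\mathrm T}A-d_iI$ have magnitude at most $\mu_i$ on $\Omega_i$ and at most $\mu$ elsewhere. Hence, for $y$ supported in $S$ and $h=x-y$,

$$\big|a_j^{\mathrm T}(b-Ay)-d_ih_j\big|<\frac{d_i}2\max\{1,\|h\|_\infty\},\qquad j\in\Omega_i. \tag{3.7}$$

Suppose that all iterations so far were correct, and take $y=\hat x$. In $\Omega_i$, the correlations of magnitude greater than $d_i/2$ are exactly those indexed by $(S\setminus\Lambda)\cap\Omega_i$, and they have the signs of $x$. An unfinished component has at least $M_i$ of them. Since $d_i/2>\epsilon$, correct iterations continue until all components are finished. This takes $\max_i s_i/M_i$ iterations, after which $\Lambda=S$ and $r=v$, and the loop stops. If the ratios are equal, all components finish together.

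Finally, (3.7) with $y=z$ and the normal equations give $\|x-z\|_\infty<1/2$, so the output is $x$. □

**Remark 3.4.** Write $\mu_i=\alpha_i\mu$. Then (3.6) becomes

$$\big(2s-[\,2(1-\alpha_i)s_i+\alpha_i\,]\big)\mu+2\epsilon<1,\qquad i=1,\dots,N.$$

The most restrictive index is the one that minimizes the square bracket. Thus (3.6) is equivalent to the hypotheses (3.23) and (3.24) of [12, Theorem 3.6].

A finished component contains no further correct index. The next example shows that continuing to select from it can also spoil the output.

**Example 3.1.** Take unit vectors $f_1,\dots,f_9,g_1,\dots,g_{12}\in\mathbb R^{21}$ with

$$\langle g_l,f_4\rangle=\langle g_l,f_5\rangle=0.1,\qquad l=1,\dots,12,$$

and all other pairs orthogonal. They exist because the prescribed Gram matrix has least eigenvalue $1-\sqrt{24}/10>0$. Let the two components have columns

$$[f_1,\dots,f_5]\qquad\text{and}\qquad[f_6,\dots,f_9,g_1,\dots,g_{12}].$$

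Let $x$ equal $1$ at $f_1,\dots,f_4,f_6,\dots,f_9$ and $0$ elsewhere. Take $v=-0.05f_4$, $\epsilon=0.05$ and $(M_1,M_2)=(1,4)$. Then $s_1=s_2=4$, $\mu=0.1$ and $\mu_1=\mu_2=0$, so the left-hand side of (3.6) equals $0.9$.

Run the algorithm without skipping. The first iteration selects $f_6,\dots,f_9$ and one of $f_1,f_2,f_3$. Up to relabeling, the residual after $k=1,2,3$ iterations is

$$r=\sum_{k<j\le3}f_j+0.95f_4-\sum_{l\le4(k-1)}g_l.$$

Indeed, this vector has correlation $1$ with each remaining $f_j$, $j\le3$, and $0.095$ with each remaining $g_l$. Its correlations with $f_4$ and $f_5$ are $0.95-0.4(k-1)$ and $-0.4(k-1)$. These values determine the next selection.

For $k=3$ the last two correlations are $0.15$ and $-0.8$. The fourth and last permitted iteration therefore selects $f_5$, and the output misses $f_4$.

For an example with $m<n$, add $128$ coordinates. In these coordinates, append the identity matrix to the first component and a normalized Hadamard matrix to the second. The three coherences are unchanged, and the new columns are never selected.

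## 4. Conclusion

The coherence condition of Liu and Li guarantees that the rescaled correlations round to the unrecovered part of a ternary signal. One inequality expressing this fact proves their TMP and TGOMP theorems. Applied in each component, it also proves their PTGOMP theorem, provided that finished components are skipped. Under the RIP, one averaged test vector shows that TGOMP recovers the signal in $s/M$ iterations whenever $M$ divides $s$ and $\sqrt{s+M}\,\delta_{s+1}+2\epsilon<1$.

## References

Where an arXiv number is given, section and statement numbers refer to that version.

[1] Z. Ben-Haim, Y. C. Eldar, and M. Elad, *Coherence-based performance guarantees for estimating a sparse vector under random noise*, IEEE Trans. Signal Process. 58 (2010), 5030–5043; arXiv:0903.4579.

[2] T. T. Cai and L. Wang, *Orthogonal matching pursuit for sparse signal recovery with noise*, IEEE Trans. Inf. Theory 57 (2011), 4680–4688.

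[3] T. T. Cai, L. Wang, and G. Xu, *Stable recovery of sparse signals and an oracle inequality*, IEEE Trans. Inf. Theory 56 (2010), 3516–3522.

[4] E. J. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inf. Theory 51 (2005), 4203–4215.

[5] M. A. Davenport and M. B. Wakin, *Analysis of orthogonal matching pursuit using the restricted isometry property*, IEEE Trans. Inf. Theory 56 (2010), 4395–4401; arXiv:0909.0083.

[6] D. L. Donoho and X. Huo, *Uncertainty principles and ideal atomic decomposition*, IEEE Trans. Inf. Theory 47 (2001), 2845–2862.

[7] A. Flinth and G. Kutyniok, *PROMP: A sparse recovery approach to lattice-valued signals*, Appl. Comput. Harmon. Anal. 45 (2018), 668–708.

[8] A. Juditsky and A. Nemirovski, *On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization*, Math. Program. 127 (2011), 57–88; arXiv:0809.2650.

[9] A. Juditsky and A. Nemirovski, *Accuracy guarantees for $\ell_1$-recovery*, IEEE Trans. Inf. Theory 57 (2011), 7818–7839.

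[10] C. Li and Y. Zhong, *Piecewise sparse recovery in unions of bases*, J. Math. Res. Appl. 43 (2023), 363–378.

[11] H. Li, H. Ying, and X. Liu, *Binary generalized orthogonal matching pursuit*, Jpn. J. Ind. Appl. Math. 41 (2024), 1–12.

[12] H. Liu and C. Li, *Theoretical guarantees of recovery algorithms for ternary sparse signals*, Numer. Math. Theor. Meth. Appl. 19 (2026), 39–79.

[13] Q. Mo, *A sharp restricted isometry constant bound of orthogonal matching pursuit*, arXiv:1501.01708 (2015).

[14] C. Studer, *Recovery of signals with low density*, arXiv:1507.02821 (2015).

[15] J. A. Tropp, *Greed is good: Algorithmic results for sparse approximation*, IEEE Trans. Inf. Theory 50 (2004), 2231–2242.

[16] J. Wang and B. Shim, *A simple proof of the mutual incoherence condition for orthogonal matching pursuit*, arXiv:1105.4408 (2011).

[17] J. Wen and H. Li, *Binary sparse signal recovery with binary matching pursuit*, Inverse Probl. 37 (2021), 065014.

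[18] J. Wen, Z. Zhou, D. Li, and X. Tang, *A novel sufficient condition for generalized orthogonal matching pursuit*, IEEE Commun. Lett. 21 (2017), 805–808.
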